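# Exact distribution of the quantum geometric tensor in Gaussian random ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity susceptibility is a diagonal entry of the quantum geometric tensor. For any number $D$ of parameters, we obtain the joint distribution of this tensor and the level curvature tensor in the Gaussian orthogonal, unitary and symplectic ensembles, at every size $N>D$ and every energy. For fixed $D$ and $N\to\infty$, the bulk law factorizes into a matrix Cauchy variable and an independent Wishart matrix, and the edge law is given by an Airy-type integral. The bulk law of the geometric tensor also holds for a randomly chosen eigenstate of any Hamiltonian with Wigner–Dyson local statistics, under independent Gaussian perturbations. It holds as well for a randomly chosen bulk state in families of real or complex Wigner matrices with subexponential tails.

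---

The response of a quantum system to a small change of its Hamiltonian is a basic probe of chaos. For energy levels this response is well understood. Zakrzewski and Delande conjectured the distribution of level curvatures [1], and it was derived in [2,3]. For eigenvectors the corresponding quantity is the fidelity susceptibility $\chi$. Sierant, Maksymov, Kuś and Zakrzewski [4] found its distribution at the band center of the Gaussian orthogonal and unitary ensembles (GOE, GUE), for every matrix size $N$. The large-$N$ GOE law had also appeared in work on open systems [5]. The spectral edge was treated for GUE in [6]. Telles de Miranda and Micklitz [7] then extended the method of [4] to general energies and evaluated the bulk and edge limits in both classes.

With $D$ parameters, $\chi$ is replaced by the $D\times D$ quantum geometric tensor [8], which contains both the quantum metric and the Berry curvature. Much less is known here. After work on the Berry curvature [9] and on small matrices [10], Penner, von Oppen, Zaránd and Zirnbauer [11] computed the characteristic function of the tensor for GUE with $D=2$, at the band center and for $N\to\infty$. For general $D$, Jiang and Zhou [12] obtained exact GUE results at $N=2,3$ and proposed an approximate description for larger $N$.

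This letter determines the distribution for all $D$, all $N>D$ and all energies, in the three Wigner–Dyson classes. The useful step is to keep the level curvatures as additional variables, because the joint law is simpler than its marginal. All proofs are in the Supplementary material.

Let $H=H_0+\sum_{a=1}^D\lambda_aH_a$, with $N\times N$ Hermitian matrices that are real, complex or quaternionic ($\beta=1,2,4$). In traces and determinants a Kramers pair is counted once, and $\operatorname{Tr}$ means the real part of the trace. We write GRE($d$) for the $d\times d$ ensemble with density $\propto e^{-\beta\operatorname{Tr}H^2/4}$. A rectangular matrix is *standard Gaussian* if its density is $\propto e^{-\beta\operatorname{Tr}V^\dagger V/2}$.

Let $E_j,\psi_j$ be the eigenvalues and eigenvectors of $H_0$. For the $n$-th state put $V_{ja}=\psi_j^\dagger H_a\psi_n$ and $M=\operatorname{diag}(E_j-E_n)$, with $j\ne n$, and define
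$$
G_n=V^\dagger M^{-2}V,\qquad K_n=V^\dagger M^{-1}V. \tag{1}
$$
Then $G_n$ is the geometric tensor at $\lambda=0$, and $-2\operatorname{Re}K_n$ is the Hessian of $E_n(\lambda)$. For $D=1$ we have $G_n=\chi_n$. Unless stated otherwise, $H_0,\dots,H_D$ are independent GRE($N$) matrices. The distribution at energy $E$ is defined by
$$
\rho_N(E)P_N(G,K|E)=\Big\langle\sum_n\delta(E-E_n)\,\delta(G-G_n)\,\delta(K-K_n)\Big\rangle, \tag{2}
$$
where $\rho_N$ is the mean level density. Throughout,
$$
m=N-1-D,\qquad p=\beta(D+1).
$$

**Theorem 1.** *Let $\beta\in\{1,2,4\}$, $N>D$ and $E\in\mathbb R$. For $G>0$ put $\Lambda=G^{-1}$ and $L=(1+\Lambda)^{1/2}K(1+\Lambda)^{1/2}$. Then*
$$
\rho_N(E)P_N(G,K|E)=c_N\,e^{-pE^2/4}\,
\frac{(\det\Lambda)^{2+3\beta D/2}}{\det(1+\Lambda)^{\beta(N+D+1)/2}}\;
e^{-\frac\beta2\operatorname{Tr}\left[\Lambda(K^2+EK)+\frac12(\Lambda K)^2\right]}\,\Phi(L), \tag{3}
$$
*where $c_N$ depends only on $N,D,\beta$, and*
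$$
\Phi(L)=\left\langle\left|\det\begin{pmatrix}L&Y^\dagger\\ Y&C-E\end{pmatrix}\right|^p\right\rangle \tag{4}
$$
*with $C$ from GRE($m$) and $Y$ an independent standard Gaussian $m\times D$ matrix. If $p$ is even, $\Phi$ is the polynomial*
$$
\Phi(L)=\Big\langle\prod_{j=1}^p(iq_j-E)^m\det(L+iq_j+iA)\Big\rangle. \tag{5}
$$
*Here $A$ is from GRE($D$), and $q\in\mathbb R^p$ is independent of $A$ with density $\propto\prod_{j<l}|q_j-q_l|^{4/\beta}\prod_je^{-q_j^2/2}$.*

In (5) the determinant is extended to complex arguments as a polynomial in the real matrix coordinates. The size $N$ enters only through the exponent $m$. For GUE the average is a single determinant of monic Hermite polynomials. If $L_1,\dots,L_D$ are the eigenvalues of $L$, then
$$
\Phi(L)\propto\frac1{\prod_{a<b}(L_b-L_a)}
\det\begin{bmatrix}\big(\mathrm{He}_{m+j+l}(E)\big)_{0\le j<p}\\[2pt] \big(\mathrm{He}_l(L_a+E)\big)_{1\le a\le D}\end{bmatrix}_{0\le l<p+D}. \tag{6}
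$$

The exponent $p$ is odd only for GOE with even $D$. In that case the tensors are the upper left blocks of those for $D+1$ parameters, to which (5) applies when $N>D+1$. For $N=D+1$ one simply has $\Phi=|\det L|^p$. For $D=1$, $E=0$ and $\beta=1,2$, the Gaussian integral of (3) over $K$ gives the finite-$N$ distributions of [4].

At large $N$ the answer becomes much simpler. Let $k$ and $W>0$ be independent Hermitian $D\times D$ matrices with densities
$$
P(k)\propto\det(1+k^2)^{-1-\beta D/2},\qquad
P(W)\propto(\det W)^{\beta(D+2)/2}e^{-\beta\operatorname{Tr}W/2}, \tag{7}
$$
and set
$$
g=(1+k^2)^{1/2}\,W^{-1}\,(1+k^2)^{1/2}. \tag{8}
$$

**Theorem 2.** *Fix $\beta\in\{1,2,4\}$ and $D$. Suppose $E/\sqrt N$ tends to a point of $(-2,2)$, and put $s=\sqrt{N-E^2/4}$. Under $P_N(\cdot|E)$, the pair $\big(G/s^2,\,(K+E/2)/s\big)$ converges in total variation to $(g,k)$. The limiting density is*
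$$
P(g,k)\propto\frac{\det(1+k^2)^{\beta(D+1)/2}}{(\det g)^{2+3\beta D/2}}\;
\exp\Big[-\frac\beta2\operatorname{Tr}g^{-1}(1+k^2)\Big]. \tag{9}
$$

The first law in (7) is a matrix version of the Zakrzewski–Delande distribution. Given the curvature, the geometric tensor is an inverse Wishart matrix. This parallels the law of the time-delay matrix of a chaotic cavity, found by Brouwer, Frahm and Beenakker [13], in which the Wishart exponent is $\beta D/2$. As a check, for GUE with $D=2$ formula (8) gives $\langle\det g\rangle=\frac{16}3\cdot\frac1{20}=\frac4{15}$. Expanding the characteristic function of [11] gives the same value.

For one parameter the result extends to every $\beta>0$. The levels then have density $\propto\prod_{j<l}|E_j-E_l|^\beta\prod_je^{-\beta E_j^2/4}$, and the $|V_j|^2$ are independent gamma variables of shape $\beta/2$ and mean one.

**Corollary.** *For every $\beta>0$, at the energies of Theorem 2, $x=\chi/s^2$ converges in distribution to the law*
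$$
P(x)=\frac{(\beta/2)^{1+3\beta/2}\,\Gamma(1+\frac\beta2)}{\sqrt\pi\,\Gamma(\frac{1+\beta}2)\,\Gamma(1+\frac{3\beta}2)}\;
x^{-2-3\beta/2}\int_{\mathbb R}(1+k^2)^\beta e^{-\beta(1+k^2)/(2x)}\,dk. \tag{10}
$$

For $\beta=1,2$ these are the two limit laws of [4]. For the symplectic ensemble we obtain
$$
P^S(x)=\frac{64}{135\sqrt{2\pi}}\,x^{-15/2}\Big(1+x+\frac98x^2+\frac{15}{16}x^3+\frac{105}{256}x^4\Big)e^{-2/x}.
$$

The factorization (8) comes from an identity that holds at finite $N$ in Dyson's circular ensembles. Consider the Floquet operator $e^{i\sum_a\lambda_aH_a/2}\,U_0\,e^{i\sum_a\lambda_aH_a/2}$, where $U_0$ has eigenphases $\theta_j$. Its tensors are given by (1) with $M^{-1}=\operatorname{diag}\big(\frac12\cot\frac{\theta_j-\theta_n}2\big)$.

**Theorem 3.** *Let $U_0$ belong to the circular ensemble with $\beta\in\{1,2,4\}$ and $N>D$. Let the $H_a$ be independent GRE($N$) matrices, independent of $U_0$, and choose $n$ uniformly. With $T=(1+k^2)^{1/2}W^{-1/2}$,*
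$$
(4G_n,\,2K_n)\overset d=\big(R\,[k^2+T\,\Xi^\dagger\Xi\,T^\dagger]\,R,\;\;RkR\big). \tag{11}
$$
*Here $R=(V^\dagger V)^{1/2}$, the matrices $V$ and $\Xi$ are standard Gaussian of sizes $(N-1)\times D$ and $m\times D$, and $k,W,V,\Xi$ are independent.*

Since Theorem 1 holds at all energies, it also gives the edge law. We state it for the upper edge. The lower edge follows from $(E,K)\to(-E,-K)$.

**Theorem 4.** *Fix $\beta\in\{1,2,4\}$ and $D$ with $p$ even. Express the density (2) in the variables $(\varepsilon,g,k)$ defined by*
$$
E=2\sqrt N+\varepsilon N^{-1/6},\qquad G=N^{1/3}g,\qquad K=-\sqrt N+N^{1/6}k.
$$
*For each real $\varepsilon$ it converges in $L^1(dg\,dk)$ to*
$$
c\,(\det\gamma)^{2+3\beta D/2}\;
e^{-\frac\beta2\operatorname{Tr}\left[\gamma^3/12-\varepsilon\gamma+\gamma(k-\gamma/2)^2\right]}\;\mathcal A_\varepsilon(k-\gamma),\qquad\gamma=g^{-1}, \tag{12}
$$
*where $c>0$ depends only on $\beta$ and $D$, and*
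$$
\mathcal A_\varepsilon(\ell)=\int_{\mathbb R^p}\prod_{j<l}|t_j-t_l|^{4/\beta}\prod_je^{y_j^3/3-\varepsilon y_j}\det(\ell-y_j)\,dt,\qquad y_j=1+it_j.
$$

GOE with even $D$ again follows by taking blocks. For GOE with $D=1$ and $\varepsilon=0$, the $g$-marginal is proportional to
$$
\Big(g^{-2}+\frac{3}{2a}g^{-3}+\frac{3a}2g^{-4}+\frac14g^{-5}\Big)e^{-1/(24g^3)},\qquad a=-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}.
$$
This agrees with the coefficients $1,\ 2.06,\ 1.09,\ 0.25$ reported in [7]. The curvature marginal for GUE with $D=1$ was studied in [14].

Finally, the bulk law of $G$ does not require Gaussian matrices. We scale the bulk limit of the spectrum, the $\mathrm{Sine}_\beta$ process, to have density $1/\pi$. Let $\Pi$ be its reduced Palm process, that is, the other levels as seen from a typical level.

By a Wigner matrix we mean a Hermitian matrix with independent centered entries on and above the diagonal. The diagonal entries share a fixed law of finite variance. The entries above the diagonal share a fixed law with $\langle|h|^2\rangle=1$, and with $\langle h^2\rangle=0$ if $\beta=2$.

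**Theorem 5.** *Fix $\beta\in\{1,2,4\}$ and $D$. Let $H_0$ be any random Hermitian matrix of that class, with ordered eigenvalues. Choose $n$ uniformly, independently of all matrices, from a set $J_N$ of labels with $\liminf|J_N|/N>0$. Suppose there are deterministic scales $s_n>0$, $n\in J_N$, with uniformly bounded ratios, such that $\{s_n(E_j-E_n)\}_{j\neq n}$ converges in law to $\Pi$. Assume one of the following.*

*(a) $H_1,\dots,H_D$ are independent GRE($N$) matrices, independent of $H_0$.*

*(b) $\beta\in\{1,2\}$, $H_1,\dots,H_D$ are independent Wigner matrices, independent of $H_0$, and $\|\psi_n\|_\infty\to0$ in probability.*

*(c) The eigenbasis of $H_0$ is Haar distributed and independent of the spectrum. The $H_a$ are deterministic and traceless, with $\operatorname{Tr}H_aH_b=N^2\delta_{ab}$ and $\|H_a\|=o(N)$.*

*Then $G_n/s_n^2$ converges in distribution to the matrix $g$ of (8).*

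In particular, case (b) applies when $H_0$ is itself a Wigner matrix whose entries have unit variance and subexponential tails. One takes $J_N=[\alpha N,(1-\alpha)N]$ with $0<\alpha<\frac12$, and $s_n=(N-\bar E_n^2/4)^{1/2}$, where $\bar E_n$ is the $n$-th semicircle quantile.

In summary, the exact one-parameter distributions of [4] are marginals of a single matrix formula, valid for any number of parameters $D<N$, at any energy and in all three symmetry classes. Our limit theorems keep $D$ fixed and give no convergence rate. The edge theorem concerns a state at a prescribed energy, and we have not determined the limit law for the ground state itself.

---

## Supplementary material

The symbol $\lesssim$ denotes an inequality up to a constant independent of $N$ and of the cutoffs. Put $\kappa_d=1+\beta(d-1)/2$. We use the following standard Jacobians, where $S>0$ is a $d\times d$ matrix.

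- On Hermitian matrices, $X\mapsto S^{1/2}XS^{1/2}$ has Jacobian $(\det S)^{\kappa_d}$, and inversion has Jacobian $|\det X|^{-2\kappa_d}$.
- On $d'\times d$ matrices, $B\mapsto BS^{1/2}$ has Jacobian $(\det S)^{\beta d'/2}$.
- For $d'\ge d$, the polar decomposition $X=OS^{1/2}$ of a $d'\times d$ matrix gives $dX\propto(\det S)^{\beta d'/2-\kappa_d}\,dS\,dO$.

### Derivation of formula (3)

The block decomposition below is a matrix version of the one in [3,4]. A direct change of variables takes the place of their Fourier transform and keeps track of $K$.

Given $H_0$, the matrix $V$ is standard Gaussian. Set $E_n=E$ in the joint eigenvalue density. Since (1) is unchanged under $(M,V)\to(UMU^\dagger,UV)$, we may regard $M$ as a full Hermitian matrix of size $N-1$. Up to a constant independent of $E$, the measure (2) is therefore the image of
$$
e^{-\beta E^2/4}\,|\det M|^\beta\,e^{-\frac\beta4\operatorname{Tr}(M+E)^2-\frac\beta2\operatorname{Tr}V^\dagger V}\,dM\,dV .
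$$

Substitute $V=MX$. The Jacobian $|\det M|^{\beta D}$ raises the power of $|\det M|$ to $p$, and now $G=X^\dagger X$ and $K=X^\dagger MX$. Write $X=OG^{1/2}$, and rotate $M$ so that $O$ consists of the first $D$ basis vectors. With
$$
M=\begin{pmatrix}A&B^\dagger\\ B&C-E\end{pmatrix}
$$
we have $K=G^{1/2}AG^{1/2}$ and $\operatorname{Tr}V^\dagger V=\operatorname{Tr}G(A^2+B^\dagger B)$. The weight of $(G,A,B,C)$ becomes
$$
e^{-pE^2/4}(\det G)^{\beta(N-1)/2-\kappa_D}\,|\det M|^p\;
e^{-\frac\beta2\operatorname{Tr}[GA^2+EA+A^2/2]}\;
e^{-\frac\beta2\operatorname{Tr}(1+G)B^\dagger B-\frac\beta4\operatorname{Tr}C^2}.
$$

Put $B=Y(1+G)^{-1/2}$. Since $(1+G)^{1/2}A(1+G)^{1/2}=L$,
$$
\det M=\det(1+G)^{-1}\det\begin{pmatrix}L&Y^\dagger\\ Y&C-E\end{pmatrix}.
$$
The integral over $B$ and $C$ is thus a constant times $\det(1+G)^{-p-\beta m/2}\,\Phi(L)$.

Finally, substitute $A=\Lambda^{1/2}K\Lambda^{1/2}$, with $dA=(\det G)^{-\kappa_D}dK$, and use $\det(1+G)=\det G\,\det(1+\Lambda)$. The exponents are
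$$
p+\frac{\beta m}2=\frac{\beta(N+D+1)}2,\qquad
\frac{\beta(N-1)}2-2\kappa_D-p-\frac{\beta m}2=-2-\frac{3\beta D}2 .
$$
This proves (3). ∎

### The polynomial $\Phi$

Formula (5) rests on the $\beta\leftrightarrow4/\beta$ duality of Desrosiers [15]. We include a short proof to fix the normalization.

Let $X$ be Hermitian of size $N-1$ and class $\beta$, with eigenvalues $x_l$. Let $Z$ be Hermitian of size $p$ and class $4/\beta$, with eigenvalues $z_j$. The product $F=\prod_{l,j}(x_l+z_j)$ is an invariant polynomial in each matrix. On invariant functions the Laplacian is
$$
\Delta_X=\sum_l\partial_l^2+\beta\sum_{l<l'}\frac{\partial_l-\partial_{l'}}{x_l-x_{l'}},
$$
and similarly for $\Delta_Z$. Set
$$
S_1=\sum_l\sum_{j\ne j'}\frac1{(x_l+z_j)(x_l+z_{j'})},\qquad
S_2=\sum_j\sum_{l\ne l'}\frac1{(x_l+z_j)(x_{l'}+z_j)} .
$$
Differentiation gives $\Delta_XF=(S_1-\frac\beta2S_2)F$ and $\Delta_ZF=(S_2-\frac2\beta S_1)F$. Hence $\Delta_XF/\beta=-\Delta_ZF/2$. The two Laplacians commute, so
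$$
e^{\Delta_X/\beta}F=e^{-\Delta_Z/2}F .
$$

The left side averages $F$ over $X\to X+H$ with $H$ from GRE($N-1$). The right side averages it over $Z\to Z+iQ$, where $Q$ has density $\propto e^{-\operatorname{Tr}Q^2/2}$. Taking $X=\operatorname{diag}(L,-E)$ and $Z=0$, we obtain for even $p$
$$
\langle\Phi(L+A)\rangle_A=\Big\langle\prod_j(iq_j-E)^m\det(L+iq_j)\Big\rangle_q. \tag{S.1}
$$
On polynomials, averaging over $L\to L+iA$ inverts averaging over $L\to L+A$. This proves (5).

For $\beta=2$ put $y_j=E-iq_j$ and $x_a=L_a+E$, and let $\mathcal V$ denote the Vandermonde determinant. The right side of (S.1), multiplied by $\mathcal V(x)$, is proportional to the average of $\mathcal V(y)\mathcal V(y,x)\prod_jy_j^m$ over independent standard normal $q_j$. Expand $\mathcal V(y)$ and use $\langle y^l\rangle=\mathrm{He}_l(E)$. The result is the determinant in (6), with $x_a^l$ in its last $D$ rows.

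For $\beta=2$ the Laplacian equals $\mathcal V(x)^{-1}\sum_a\partial_a^2\,\mathcal V(x)$. Inverting the average over $A$ therefore replaces $x_a^l$ by $e^{-\partial_a^2/2}x_a^l=\mathrm{He}_l(x_a)$. This proves (6). ∎

### Calculation for the circular ensembles

We prove Theorem 3 by Hua's method of integration [16]. The Cauchy ensemble that appears here was used in scattering theory by Brouwer [17].

The variables $z_j=\cot\frac{\theta_j-\theta_n}2$, $j\neq n$, have density proportional to
$$
\prod_{j<l}|z_j-z_l|^\beta\prod_j(1+z_j^2)^{-b},\qquad b=1+\beta(N-1)/2 .
$$
They are thus the eigenvalues of a Hermitian matrix $Z$ with density $\propto\det(1+Z^2)^{-b}$. Write $V=OR$ and rotate $O$ to the first $D$ basis vectors. Then
$$
Z=\begin{pmatrix}k&B^\dagger\\ B&C\end{pmatrix},\qquad 2K_n=RkR,\qquad 4G_n=R(k^2+B^\dagger B)R,
$$
with $Z$ independent of $R$.

The Schur complement of $k+i$ in $Z+i$ equals $\Omega^{1/2}(C'+i)\Omega^{1/2}$, where
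$$
\Omega=1+B(1+k^2)^{-1}B^\dagger,\qquad
C'=\Omega^{-1/2}\big[C-Bk(1+k^2)^{-1}B^\dagger\big]\Omega^{-1/2}.
$$
Taking squared moduli of determinants gives
$$
\det(1+Z^2)=\det(1+k^2)\,(\det\Omega)^2\,\det(1+C'^2).
$$
For $\beta=4$ this computation is made in the complex representation, where both sides appear squared.

Since $dC=(\det\Omega)^{\kappa_m}dC'$, integration over $C$ leaves $\det(1+k^2)^{-b}(\det\Omega)^{\kappa_m-2b}$. Substitute $B=Y(1+k^2)^{1/2}$. The density of $(k,Y)$ then factorizes as
$$
\det(1+k^2)^{-1-\beta D/2}\,\det(1+Y^\dagger Y)^{-1-\beta(N+D)/2}.
$$
On the other hand, the density of $\Xi W^{-1/2}$ at $Y$ is proportional to
$$
\int_{W>0}(\det W)^{\beta(D+2+m)/2}e^{-\frac\beta2\operatorname{Tr}W(1+Y^\dagger Y)}\,dW\;\propto\;\det(1+Y^\dagger Y)^{-1-\beta(N+D)/2}.
$$
We may therefore take $B=\Xi T^\dagger$, which gives (11). ∎

For $D=1$ the identity holds for every $\beta>0$. The weights $w_j=|V_j|^2/R^2$ have the Dirichlet law with parameters $\beta/2$ and are independent of $R$. Take $Z$ to be the Jacobi matrix with spectral measure $\sum_jw_j\delta_{z_j}$. By the change of variables of [18], its entries have density $\propto\det(1+Z^2)^{-b}\prod_jZ_{j,j+1}^{\beta(N-1-j)-1}$.

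Now $B=Z_{12}e_1$ carries the radial measure $Z_{12}^{\beta m-1}dZ_{12}$, and $\Omega=\operatorname{diag}(\omega,1,\dots,1)$. The map $C'\mapsto C$ shifts the first diagonal entry and scales it by $\omega$, and it scales the first off-diagonal entry by $\sqrt\omega$. It multiplies the measure by $\omega^{\kappa_m}$, exactly as before. Hence (11) holds, with $R^2$ and $\Xi^\dagger\Xi$ gamma variables of rate $\beta/2$ and shapes $\beta(N-1)/2$ and $\beta m/2$.

### The bulk limit

We prove Theorem 2 and the Corollary by comparing the Gaussian and circular ensembles. Use the following notation.

- Gaussian case: $x_j=s(E_j-E)$, $u(x)=1/x$ and $a_N=E/(2s)$.
- Circular case: $x_j=N\theta_j/2$ with $|\theta_j|\le\pi$, $u(x)=N^{-1}\cot(x/N)$ and $a_N=0$.

Let $\mu_N$ be the semicircle or the uniform measure, respectively, with total mass $N$ and written in the variable $x$. We need two published facts, both valid for all $\beta>0$.

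**(F1)** In both cases $\{x_j\}$ converges in law to the same simple stationary point process, $\mathrm{Sine}_\beta$ with density $1/\pi$ [19].

**(F2)** For every interval $I$, $\big\langle(\#\{x_j\in I\}-\mu_N(I))^2\big\rangle\lesssim\log(2+|I|)$ [20].

In particular, the number of points in a unit interval has a uniformly bounded second moment. With independent standard Gaussian rows $v_j$ of length $D$, the rescaled tensors of level $n$ are distributed as
$$
\tau_n=\Big(\sum_{j\ne n}u(x_j-x_n)^2\,v_j^\dagger v_j,\;\;a_N+\sum_{j\ne n}u(x_j-x_n)\,v_j^\dagger v_j\Big).
$$

*Distant levels.* We separate near and distant levels, in the spirit of [21]. For $r\ge2$, define $\tau_n^r$ by keeping only the terms with $|x_j|\le r$ and dropping $a_N$. Let $\sum'$ run over $|x_j|>r$. For such $j$ and $|y|\le1$ we have $|u(x_j-y)|\lesssim|x_j|^{-1}$ and $|u(x_j-y)-u(x_j)|\lesssim x_j^{-2}$. Therefore
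$$
\max_{|x_n|\le1}\|\tau_n-\tau_n^r\|\lesssim
{\sum}'\frac{\|v_j\|^2}{x_j^2}
+\Big\|{\sum}'u(x_j)(v_j^\dagger v_j-1)\Big\|
+\Big|a_N+{\sum}'u(x_j)\Big|. \tag{S.2}
$$
The first term has mean $O(1/r)$. The second has second moment $O(1/r)$, because its summands are independent and centered given the levels.

In the third term, integration by parts and (F2) allow us to replace the sum by $\int_{|x|>r}u\,d\mu_N$, with mean error $O(\sqrt{\log r}/r)$. On the circle this integral vanishes by symmetry. In the Gaussian case it equals $-a_N+o(1)$ for fixed $r$, since
$$
\mathrm{p.v.}\int_{-2\sqrt N}^{2\sqrt N}\frac{\sqrt{4N-E'^2}}{2\pi(E'-E)}\,dE'=-\frac E2
$$
and the region $|x|\le r$ contributes $O(r/N)$ to the principal value of $\int u\,d\mu_N$. Thus (S.2) tends to zero in probability as $N\to\infty$ and then $r\to\infty$.

*Average over a small window.* Let $f$ be bounded and Lipschitz, and let $0<\delta\le1$. By (F1) and uniform integrability, $\langle\sum_{|x_n|\le\delta}f(\tau_n^r)\rangle$ has the same limit in the two ensembles. By (S.2) and the Cauchy–Schwarz inequality, the cutoff $r$ can be removed.

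On the circle, rotation invariance shows that the untruncated average equals $(2\delta/\pi)\langle f(4G_n/N^2,2K_n/N)\rangle$. In (11), both $R^2/N$ and $\Xi^\dagger\Xi/N$ tend to the identity, and $TT^\dagger=g$. Hence, in both ensembles,
$$
\Big\langle\sum_{|x_n|\le\delta}f(\tau_n)\Big\rangle\longrightarrow\frac{2\delta}\pi\langle f(g,k)\rangle. \tag{S.3}
$$
If $f$ depends only on its first argument, we can also compute this limit by letting $r\to\infty$ in the $\mathrm{Sine}_\beta$ average, where the series converges absolutely. By the definition of the Palm process, this gives
$$
\sum_{x\in\Pi}\frac{v_x^\dagger v_x}{x^2}\overset d=g. \tag{S.4}
$$

*Fixed energy.* In the Gaussian ensemble the mean of the eigenvalues is independent of their differences. So $x_j=x_j^\circ+\xi$, where $\xi$ is a centered normal variable independent of the $x_j^\circ$. Its variance $2s^2/(\beta N)$ is bounded above and away from zero. Call its density $\phi_N$. Since $\tau_n$ does not depend on $\xi$,
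$$
F_N(y):=\Big\langle\sum_n\delta(y-x_n)f(\tau_n)\Big\rangle=\Big\langle\sum_n\phi_N(y-x_n^\circ)f(\tau_n)\Big\rangle .
$$
For every $t$,
$$
\Pr(|\xi|\le1)\,\big\langle\#\{x_j^\circ\in[t,t+1]\}\big\rangle\le\big\langle\#\{x_j\in[t-1,t+2]\}\big\rangle\lesssim1 .
$$
It follows that $|F_N'|\lesssim1$. Dividing (S.3) by $2\delta$ and letting $\delta\to0$ gives $F_N(0)\to\langle f(g,k)\rangle/\pi$. Dividing by the case $f=1$, we obtain weak convergence under $P_N(\cdot|E)$.

The substitution (8) has Jacobian $dW=\det(1+k^2)^{\kappa_D}(\det g)^{-2\kappa_D}dg$, and it turns (7) into (9). For $D=1$, every step so far holds for all $\beta>0$. Normalizing the two densities in (7) gives the constant in (10), which proves the Corollary.

*Total variation.* Put $G=s^2g$ and $K=-E/2+sk$ in (3). Locally uniformly in $g>0$ and $k$,
$$
(N+D+1)\operatorname{Tr}\log(1+\Lambda)+\operatorname{Tr}\Big[\Lambda(K^2+EK)+\tfrac12(\Lambda K)^2\Big]\longrightarrow\operatorname{Tr}g^{-1}(1+k^2),
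$$
and $\ell:=(L+E/2)/s\to k$.

The determinant in (4) is a polynomial in $\ell$ of degree at most $D$. Hence $\Phi(L)$ is a multiple of $\int|h(\ell)|^p\,d\nu_N(h)$, where $\nu_N$ is a probability measure on the unit sphere of this fixed finite-dimensional space of polynomials. Every subsequence has a further subsequence along which $\nu_N$ converges weakly.

Along it, the density of $(g,k)$ is $c_N'f_N$, where $f_N$ converges locally uniformly to a continuous function $f_\infty\ge0$ that is not identically zero. Test against compactly supported functions and use the weak convergence already proved. This shows that $c_N'$ has a finite positive limit $c'$, and that $c'f_\infty$ is the density (9). The densities therefore converge pointwise along the full sequence, and Scheffé's lemma completes the proof of Theorem 2. ∎

### The edge limit

*The polynomial.* Airy limits of dual integrals of this kind were studied in [22]. We derive the version needed here. In (5), shift all $q_j$ by the same imaginary amount. This changes only their mean, in which the integrand is entire with Gaussian decay. We may thus set
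$$
iq_j=w_j=\sqrt N-N^{1/6}y_j,\qquad y_j=1+it_j .
$$
Since $E-w=\sqrt N(1+N^{-1/3}y+\varepsilon N^{-2/3})$, Taylor expansion gives
$$
\eta_N(y):=e^{N/2}N^{-m/2}\,e^{-E^2/4+w^2/2}(E-w)^m\longrightarrow e^{y^3/3-\varepsilon y}.
$$
Moreover, for large $N$,
$$
\frac{|\eta_N(1+it)|}{\eta_N(1)}\le\exp\Big[-\frac{N^{1/3}t^2}2\Big(1-\frac m{(E-\operatorname{Re}w)^2}\Big)\Big]\le e^{-t^2/2}.
$$

Put $L=-\sqrt N+N^{1/6}\ell$. By dominated convergence, $e^{-pE^2/4}\Phi(L)$ is a constant independent of $\varepsilon$ times a polynomial $\mathcal A_{N,\varepsilon}(\ell)$ whose coefficients converge to those of $\mathcal A_\varepsilon$. By (4), it has degree at most $p$ in each eigenvalue of $\ell$. Therefore
$$
0\le\mathcal A_{N,\varepsilon}(\ell)\lesssim\det(1+\ell^2)^{p/2}. \tag{S.5}
$$

*The remaining factors.* Work in the eigenbasis of $\Lambda=N^{-1/3}\gamma$, and define
$$
\sigma=\Lambda(2+\Lambda)^{-1},\qquad z=N^{-1/6}\big[K+E(2+\Lambda)^{-1}\big].
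$$
Complete the square in $K$. The trace exponential in (3), multiplied by the power of $\det(1+\Lambda)$, becomes
$$
\prod_a\omega_N(\gamma_a)\;\exp\Big[-\frac\beta4\sum_{a,b}(\gamma_a+\gamma_b+N^{-1/3}\gamma_a\gamma_b)|z_{ab}|^2\Big],
$$
where
$$
\omega_N(\gamma_a)=\exp\Big(\beta\Big[\frac{E^2}4\sigma_a-(N+D+1)\operatorname{artanh}\sigma_a\Big]\Big)\longrightarrow e^{\beta(\varepsilon\gamma_a/2-\gamma_a^3/24)} .
$$
Also $z\to k-\gamma/2$, and
$$
\ell=(1+\Lambda)^{1/2}z(1+\Lambda)^{1/2}+N^{-1/6}\Big[\sqrt N-\frac E2(1+\sigma)\Big]\longrightarrow k-\gamma. \tag{S.6}
$$
So, after removing a constant $c_N''$ independent of $\varepsilon$, the density converges pointwise to (12) with $c=1$.

*Convergence of the total mass.* For $\Lambda_a\le1$, the inequality $\operatorname{artanh}\sigma_a-\sigma_a\ge\sigma_a^3/3$ gives $\omega_N\le e^{c_1\gamma_a-c_2\gamma_a^3}$. For $\Lambda_a\ge1$ we have $\operatorname{artanh}\sigma_a-\sigma_a\gtrsim\log(1+\Lambda_a)$, so $\omega_N\le e^{c_1N^{1/3}}(1+\Lambda_a)^{-c_2N}$. Here $c_1,c_2$ are positive constants. Thus $\omega_N\lesssim(1+\gamma_a)^{-r}$ for each fixed $r$ and all large $N$.

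The last term in (S.6) is $O(1+\|\gamma\|)$. Let $z_a$ be the $a$-th row of $z$. Apply Hadamard's inequality to (S.5), and use $dg\,dk=(\det\gamma)^{-2\kappa_D}d\gamma\,dz$. For any fixed $r$, the density in $(\gamma,z)$ is then bounded by a constant times
$$
(\det\gamma)^{\beta(D+2)/2}(1+\|\gamma\|)^{-r}\prod_a(1+|z_a|^2)^{p/2}e^{-\beta\gamma_a|z_a|^2/2}.
$$

Half of the Gaussian exponent absorbs the polynomial, at the cost of a factor $\prod_a(1+\gamma_a^{-p/2})$. The other half integrates to a constant times $\prod_a\gamma_a^{-1/2}\prod_{a<b}(\gamma_a+\gamma_b)^{-\beta/2}$. The eigenvalue Jacobian $\prod_{a<b}|\gamma_a-\gamma_b|^\beta$ removes the singularity of the last product. Near zero, each $\gamma_a$ is left with the power
$$
\frac{\beta(D+2)}2-\frac p2-\frac12=\frac{\beta-1}2\ge0 .
$$
The bound is therefore integrable for large $r$. The total mass converges by dominated convergence, and Scheffé's lemma gives convergence in $L^1$.

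*The constant.* The total mass of the full density is $N^{-1/6}\rho_N(E)$. For $\beta=1,2,4$ this converges to the soft-edge level density, a nonzero real-analytic function of $\varepsilon$ [23].

The leading coefficient of $\mathcal A_\varepsilon$ is positive for large $\varepsilon$. To see this, move the contours together to $\operatorname{Re}y_j=\sqrt\varepsilon$, where each exponent equals $-\frac23\varepsilon^{3/2}-\sqrt\varepsilon\,t_j^2-it_j^3/3$, and rescale $t$ by $\varepsilon^{-1/4}$. We can thus choose an $\varepsilon$ at which both limiting masses are nonzero. This shows that $c_N''\to c\in(0,\infty)$ and proves Theorem 4. ∎

### Non-Gaussian Hamiltonians

Let $v_j$ be the rows of $V$. We first show that each case of Theorem 5 has the following two properties.

(i) Given the spectrum and $n$, $\langle\|v_j\|^2\rangle\lesssim1$ for all $j\neq n$.

(ii) Any fixed number of rows with labels adjacent to $n$ converge to independent standard Gaussian rows, asymptotically independent of the spectrum and of $n$.

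Case (a) is immediate.

In case (b), condition on $H_0$ and $n$. Each $V_{ja}$ is a linear form in the independent entries of $H_a$. Its coefficients are at most $2\|\psi_n\|_\infty$ in modulus, and the sum of their squared moduli is bounded. The covariances differ from the Gaussian ones only through the diagonal of $H_a$, hence by $O(\|\psi_n\|_\infty^2)$. This gives (i), and Lindeberg's theorem gives (ii).

In case (c), which was discussed for GUE with $D=2$ in [11],
$$
(V^\dagger V)_{ab}=\psi_n^\dagger H_aH_b\psi_n-(\psi_n^\dagger H_a\psi_n)(\psi_n^\dagger H_b\psi_n).
$$
For a uniform unit vector $\psi$, the variance of $\psi^\dagger B\psi$ is $O(N^{-2}\operatorname{Tr}B^\dagger B)$. So the first term has mean $N\delta_{ab}$ and variance $o(N^2)$, and each factor of the second has mean zero and bounded variance. Hence $V^\dagger V/N\to1$ in probability. Given $\psi_n$, we have $V=O(V^\dagger V)^{1/2}$ with $O$ a uniformly distributed isometry. Finitely many rows of $\sqrt N\,O$ are asymptotically standard Gaussian, which gives (ii). Exchangeability of the rows gives (i).

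By (ii) and the hypothesis on the spectrum, the part of $G_n/s_n^2$ coming from $s_n|E_j-E_n|\le r$ converges in law to the part of (S.4) with $|x|\le r$. By (i), it remains to show that
$$
S_n=\sum_{j:\;s_n|E_j-E_n|>r}\frac1{s_n^2(E_j-E_n)^2}
$$
tends to zero in probability as $N\to\infty$ and then $r\to\infty$.

Put $s_*=\min_{n\in J_N}s_n$, and let $0<\delta\le1\le r$. Call $n$ *isolated* if $s_*|E_j-E_n|\ge\delta$ for all $j\ne n$. For fixed $j$, the numbers $s_*(E_n-E_j)$ with $n$ isolated are $\delta$-separated. Those for which $j$ contributes to $S_n$ have modulus $\gtrsim r$, so their inverse squares sum to $O(1/(\delta r))$. Summing over $j$ gives the deterministic bound
$$
\frac1{|J_N|}\sum_{n\in J_N\text{ isolated}}S_n\lesssim\frac1{\delta r}.
$$
The process $\Pi$ has no point at the origin. Hence the probability that $n$ is not isolated tends to zero as $N\to\infty$ and then $\delta\to0$. In particular, $G_n$ is well defined with probability tending to one. Markov's inequality now proves Theorem 5.

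It remains to check the hypotheses for the Wigner example. For GRE, (F1) and (F2) give convergence to $\Pi$ of the configuration seen from a level in the window $|x_n|\le1$, at each bulk energy. Integrating over $E/\sqrt N$ and using the semicircle law gives the same convergence for a uniformly chosen bulk label.

For Wigner matrices with subexponential tails, the gap universality theorem [24] states that smooth compactly supported functions of finitely many consecutive rescaled gaps have the same expectations as in GRE, up to $o(1)$ uniformly over bulk labels. This transfers the convergence to $H_0$. Finally, $\max_n\|\psi_n\|_\infty\le N^{-1/4}$ with probability tending to one, by the delocalization bound of [25]. ∎
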